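# A sign problem in quantum independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel independent component analysis separates signals by maximizing a determinant built from overlaps between eigenvectors of Gram matrices. The quantum algorithm of Xu *et al.* measures only the magnitudes of these overlaps and takes the determinant without their signs. This paper determines, up to constants, how many sources that determinant can separate. For $m$ non-Gaussian sources and a regularization parameter $\kappa$ bounded away from zero, it is a valid contrast when $m\le c\kappa^4$. When $m\ge C\kappa^4$, its supremum is $\exp\Theta(m/\kappa^4)$, against $1$ at the true solution, and every maximizer leaves a fixed fraction of the signal power mixed. Thus, at any fixed $\kappa$, it eventually fails for every non-Gaussian source law with a finite fifth moment. The measured magnitudes are nevertheless sufficient. On mixtures of independent sources they determine the signed contrast up to a factor independent of $m$, whereas on general data the ambiguity is $\Theta(\sqrt m)$.

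## I. Introduction

Independent component analysis (ICA) recovers independent signals from their linear mixtures [1]. After whitening, one searches the orthogonal group for the extremum of a contrast function. The essential requirement on this function is that its global extrema separate the sources. Kernel ICA (KICA), due to Bach and Jordan [2], meets the requirement with the determinant of a positive definite matrix $\mathcal R_\kappa$.

Xu, Xue, Chen, Wu and Guo [3] gave a quantum version of KICA whose cost is polylogarithmic in the sample size. Their measurements return absolute values, so they replace $\mathcal R_\kappa$ by its entrywise absolute value $R_\kappa$. They note that this could spoil the contrast, and support the replacement by numerical tests and an expansion near independence. Their bounds treat the number of sources as a constant. We ask how large that number may be.

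The danger is easy to see. An $n\times n$ array with entries $\pm n^{-1/2}$ can have norm $1$, while the array of its absolute values has norm $\sqrt n$. If such an array occurs inside $\mathcal R_\kappa$, erasing signs may create a large negative eigenvalue. Two negative eigenvalues may then produce a large positive determinant.

Several related facts are known. Entrywise absolute values can destroy positive definiteness from order four on [4]. Pairwise overlap magnitudes do not determine a Gram matrix, the missing data being Bargmann invariants [5]. Large outlying eigenvalues also appear when signs are removed from Hamiltonians [6]. None of this decides whether ICA produces bad sign patterns, or where the determinant is then maximized. Spurious solutions are known for other ICA methods [7], but these are local optima or fixed points. Our concern is the global optimum with unlimited data.

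We show that bad patterns occur for all non-Gaussian sources under a moment assumption, and we find the order of the threshold in $m$. We also show that $R_\kappa$ loses positivity very close to the true solution, in most directions. Finally, we quantify how much of the signed contrast can be recovered from the magnitudes. To our knowledge, the validity of $\det R_\kappa$ has not been analyzed beyond Ref. [3].

Section II sets up the two contrasts. Section III states the results and describes the construction, and Section IV solves an example with eight binary sources. Section V concludes. The proofs are in the appendices.

## II. Kernel ICA with and without signs

We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $|X|$ for the entrywise absolute value. We often use $\||X|-|Y|\|_F\le\|X-Y\|_F$.

### A. ICA

**Definition 1.** A *source class* $\mathcal P$ is a weakly closed set of laws on $\mathbb R$ with mean $0$, variance $1$ and uniformly bounded fifth absolute moments, which does not contain $N(0,1)$.

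A source class is weakly compact. Any finite set of standardized non-Gaussian laws with finite fifth moments is an example.

The sources $s_1,\dots,s_m$ are independent, with possibly different laws in $\mathcal P$. After whitening, the candidate outputs are $z=Ws$ with $W$ orthogonal. We call $W$ *separating* if it is a signed permutation. Comon's theorem [1] states that the $z_i$ are pairwise independent exactly when $W$ is separating. The power that remains mixed is

$$\Delta(W)=\sum_{i=1}^m\Big(1-\max_kW_{ik}^2\Big),$$

which vanishes exactly on separating matrices.

### B. The KICA matrices

Fix the Gaussian kernel $e^{-(z-z')^2/2\sigma^2}$ and let $\omega=N(0,\sigma^{-2})$. Let $\mathcal H$ be the real Hilbert space of functions $h\in L^2(\omega)$ with $h(-x)=\overline{h(x)}$. The feature map is $\Phi(z)(x)=e^{\mathrm ixz}$. It satisfies $\|\Phi\|=1$, $\|\Phi'\|=\sigma^{-1}$ and $\|\Phi''\|=\sqrt3\sigma^{-2}$.

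Put $\Sigma_{ij}=\operatorname{Cov}(\Phi(z_i),\Phi(z_j))$, an operator on $\mathcal H$. Identifying $a\otimes b$ with $a(x)b(x')$, we have

$$\Sigma_{ij}(x,x')=\chi_{ij}(x,x')-\chi_i(x)\chi_j(x'),$$

where $\chi$ denotes characteristic functions. Under this identification $\|\cdot\|_F$ is the norm of $L^2(\omega\otimes\omega)$. For a scalar variable $y$ we write $\Sigma_y=\operatorname{Cov}(\Phi(y),\Phi(y))$.

Let $\mu_{i1}\ge\mu_{i2}\ge\cdots$ be the positive eigenvalues of $\Sigma_{ii}$, with orthonormal eigenvectors $e_{ik}$. Their sum is at most $1$, so $\mu_{ik}\le1/k$. The variables $\phi_{ik}=\mu_{ik}^{-1/2}\langle e_{ik},\Phi(z_i)-\mathbb E\Phi(z_i)\rangle$ are the normalized eigenfunctions of the centered kernel. Define a matrix $T$ with zero diagonal blocks and, for $i\ne j$,

$$T_{ik,jl}=\frac{\mu_{ik}}{\mu_{ik}+\kappa}\frac{\mu_{jl}}{\mu_{jl}+\kappa}\,\mathbb E[\phi_{ik}\phi_{jl}]=\langle e_{ik},f(\Sigma_{ii})\Sigma_{ij}f(\Sigma_{jj})e_{jl}\rangle,\tag{1}$$

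where $f(\mu)=\sqrt\mu/(\mu+\kappa)$. Note that

$$\|f(\Sigma_y)\|\le\kappa^{-1},\qquad\|f(\Sigma_y)h\|^2\ge(1+\kappa)^{-2}\langle h,\Sigma_yh\rangle.\tag{2}$$

The signed and unsigned matrices are

$$\mathcal R_\kappa=I+T,\qquad R_\kappa=I+|T|.$$

For the empirical law of $N$ samples, the $N\mu_{ik}$ are the Gram eigenvalues and the $\mathbb E[\phi_{ik}\phi_{jl}]$ are the eigenvector overlaps. Then $R_\kappa$ is the matrix in Eq. (28) of Ref. [3], whose $\kappa/2$ is our $\kappa$. If an eigenvalue is repeated, $R_\kappa$ depends on the eigenbasis. Unless a basis is specified, our statements hold for every choice.

### C. Determinants

For a symmetric Hilbert–Schmidt operator $X$ with eigenvalues $\nu_a$, the Carleman determinant is

$${\det}_2(I+X)=\prod_a(1+\nu_a)e^{-\nu_a}.\tag{3}$$

It is continuous in $\|\cdot\|_F$ [8]. If $X$ has zero diagonal, it is therefore the limit of the ordinary determinants of the finite sections of $I+X$. Since $(1+\nu)^2\le e^{2\nu+\nu^2}$,

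$$|{\det}_2(I+X)|\le e^{\|X\|_F^2/2}.\tag{4}$$

We study the quantities

$$J=-\ln{\det}_2\mathcal R_\kappa,\qquad D={\det}_2R_\kappa,\qquad\xi=\min\operatorname{spec}R_\kappa,\qquad Q=\|T\|_F^2 .$$

Classical KICA minimizes $J$, and the adapted algorithm maximizes $D$. At a separating matrix, $J=Q=0$ and $D=\xi=1$.

## III. Validity of the adapted contrast

### A. Main results

**Problem 1.** For which $m$ and $\kappa$ is $D(W)$ maximized exactly at the separating matrices?

Put $M_4=\sup_{\mathcal P}\mathbb Es^4$ and $\Lambda=2\sigma^{-2}+14M_4\sigma^{-4}$.

**Theorem 1.** (a) *If $m\le\kappa^4/\Lambda$, then $\xi>0$ and $D\le1$ for every $W$, and $D=1$ exactly when $W$ is separating.*

(b) *For every $\kappa_0>0$ there are $c,C>0$, depending only on $\mathcal P,\sigma,\kappa_0$, such that for $\kappa\ge\kappa_0$ and $m\ge C\kappa^4$,*

$$c\frac m{\kappa^4}\le\ln\sup_WD\le C\frac m{\kappa^4},\qquad c\frac{\sqrt m}{\kappa^2}\le-\inf_W\xi\le C\frac{\sqrt m}{\kappa^2}.$$

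*Moreover, every $W$ with $D(W)\ge(\sup D)^{1/2}$ has $\Delta(W)\ge cm$.*

The mixed fraction $\Delta/m$ at the optimum thus passes from zero to a constant that does not decrease with $\kappa$. More data do not help. Given $N$ independent samples, the whitened outputs are $W\hat M^{-1/2}(s-\bar s)$, where $\bar s$ and $\hat M$ are the sample mean and covariance. Let $\hat D_N(W)$ be their unsigned determinant.

**Corollary 1.** *Fix the sources and $\kappa$ as in Theorem 1(b). Almost surely, every sequence with $\hat D_N(W_N)\ge(\sup\hat D_N)^{1/2}$ for large $N$ satisfies $\liminf\Delta(W_N)\ge cm$. This remains true if eigenvalues $\mu_{ik}$ below a threshold tending to zero are discarded.*

Next we consider the near-independent case. Let all sources have the law of $s$, and let $\mathcal A$ be the area of the parallelogram spanned by $f(\Sigma_s)a$ and $f(\Sigma_s)b$, where $a=\mathbb E[s\Phi(s)]$ and $b=\mathbb E\Phi'(s)$.

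**Theorem 2.** *Suppose that $s$ has a density. Then $\mathcal A>0$. Fix $\kappa,\tau>0$ and let $W=\exp(\tau F/m)$, where $F$ is antisymmetric with off-diagonal entries $\pm1$ and $\|F\|=o(m)$. As $m\to\infty$, we have $\|\mathcal R_\kappa-I\|\to0$, whereas*

$$1-\tau\mathcal A-o(1)\le\xi\le1-\frac4{3\pi}\tau\mathcal A+o(1).$$

Uniformly random signs satisfy the hypothesis with probability tending to one, because $\mathbb E\operatorname{tr}F^4=O(m^3)$.

The last result describes what the magnitudes do determine.

**Theorem 3.** (a) *For every $m$, $\kappa$ and $W$,*

$$\frac{Q}{2(1+\Lambda\kappa^{-2})}\le J\le\frac{Q}{2(1-(1+\kappa)^{-2})}.$$

(b) *If two arbitrary random vectors in $\mathbb R^m$ have the same $R_\kappa$, their values of $J$ differ by a factor of at most $C\sqrt m$. For $m\ge4$ there are two whitened vectors with the same marginals and, in suitable eigenbases, the same $R_\kappa$, whose values differ by a factor of at least $c\sqrt m$. Here $c,C>0$ depend only on $\sigma$ and $\kappa$.*

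### B. Total dependence of one output

The upper bounds follow from a Bessel-type inequality whose constant is independent of $m$.

**Lemma 1.** *The operator $(\Sigma_{ij})_{i,j}$ on $\mathcal H^m$ has norm at most $\Lambda$. For each $i$,*

$$\sum_{j\ne i}\|\Sigma_{ij}\|_F^2\le\min\Big\{\Lambda,\ \frac{2+4\Lambda}{\sigma^2}\big(1-\max_kW_{ik}^2\big)\Big\}.$$

The norm of a symmetric block matrix is at most the largest row sum of its block norms. Hence Eq. (2) and Cauchy–Schwarz give

$$\||T|\|\le\frac{\sqrt{(m-1)\Lambda}}{\kappa^2},\qquad Q\le\frac{2+4\Lambda}{\sigma^2\kappa^4}\,\Delta(W).\tag{5}$$

### C. Construction of a false optimum

The construction has three steps. The first rotates two sources $s,s'$ through a small angle:

$$y=s\cos\theta+s'\sin\theta,\qquad u=s'\cos\theta-s\sin\theta.$$

**Lemma 2.** *For every $\eta>0$ there is $c_\eta>0$ such that any two laws in $\mathcal P$ admit an angle $\theta\in[0,\eta]$ for which $a=\mathbb E[u\Phi(y)]$ satisfies $\langle a,\Sigma_ya\rangle\ge c_\eta$.*

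The second step takes $n=4^d$ such pairs $(y_i,u_i)$ and the orthogonal matrix

$$H=\big(\tfrac12\mathbf 1\mathbf 1^T-I_4\big)^{\otimes d}.$$

Its entries are $\pm n^{-1/2}$, and it fixes the all-ones vector $\mathbf 1$. We keep the $y_i$ as outputs and replace $u$ by $w=Hu$. We call $(y,w)$ a *Hadamard block* if, in addition, all the moments $\mathbb Eu_i^3$ lie in an interval of length $\eta$.

Each $w_j$ is nearly Gaussian. After the signs are erased, the overlaps between $y$ and $w$ form a matrix close to one of rank one and norm of order $\sqrt n/\kappa^2$. This alone does not make $|D|$ large, since another eigenvalue of $R_\kappa$ might be near zero. To exclude that, we use a property of the standard Gaussian variable $G$. Put $h_k=\mathbb E\Phi^{(k)}(G)=(\mathrm ix)^ke^{-x^2/2}$.

**Lemma 3.** *For every $\sigma$, the operator $\Sigma_G$ has infinitely many positive eigenvalues, all simple. Each corresponding eigenvector is orthogonal to $h_1$ or to $h_2$.*

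**Lemma 4.** *There are $\eta,n_0,c,C>0$, depending only on $\mathcal P,\sigma,\kappa_0$, such that for $\kappa\ge\kappa_0$ every Hadamard block with $n\ge n_0$ satisfies*

$$|T|=t(\hat p\hat q^T+\hat q\hat p^T)+Y.$$

*Here $\hat p,\hat q$ are orthonormal, $t\ge c\sqrt n/\kappa^2$, $\|Y\|_F\le C$, and the compression of $Y$ to $\{\hat p,\hat q\}^\perp$ is at least $-\frac12I$.*

**Lemma 5.** *Such a block has $D\le-ct^2+C(1+t)$ and $\xi\le1-t+C$, with constants of the same kind.*

The third step places an even number of blocks side by side, so that their negative determinants multiply to a positive one.

### D. Optimization

One could try to save $D$ by imposing the constraint $\xi>0$. By Eq. (3), this does remove all false global maxima. However, Theorem 2 shows that the constraint already fails in most sign directions at entrywise distance $O(1/m)$ from the solution. At those points $\Delta(W)\le\tau^2$, so the mixed fraction tends to zero.

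A simpler remedy is to minimize $Q$, the sum of the squared off-diagonal entries that the circuit of Ref. [3] already estimates. It is independent of the eigenbases. An error $Z$ in $R_\kappa$ changes $\sqrt Q$ by at most $\|Z\|_F$, with no dependence on $\xi$.

Hilbert–Schmidt criteria of this kind are standard [9], and $J\approx Q/2$ is the usual expansion near independence [2]. Theorem 3(a) adds that the comparison holds on the whole orthogonal group, uniformly in $m$.

## IV. An exactly solvable example

The constants in Theorem 1(b) come partly from compactness. The following example shows that eight sources can be enough for the true solution to lose.

Take eight fair $\pm1$ sources and $\sigma^2=1/2$. The $256$ sign patterns form an exactly white data set with this law. With $H$ of order four, put

$$F=\begin{pmatrix}0&H\\-H&0\end{pmatrix},\qquad W=\sqrt{1-\epsilon^2}\,I+\epsilon F,\qquad\epsilon^2=10\kappa,$$

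and let $\kappa\to0$. With $g=Fs$,

$$\Phi(z_i)=\cos x+s_i\,\mathrm i\sin x+\epsilon g_i\,\mathrm ix\cos x-\epsilon s_ig_i\,x\sin x+O(\epsilon^2).$$

The variables $s_i,g_i,s_ig_i$ are orthonormal. The $\phi_{ik}$ are the right singular vectors of the map $X\mapsto\operatorname{Cov}(\Phi(z_i),X)$. Without the remainder, this map has one singular value of order $1$ and two that are asymptotic to $\epsilon\sqrt\lambda$ and $\epsilon\sqrt{\lambda'}$, where

$$\lambda=\int x^2\cos^2x\,d\omega-\frac{(\int x\sin x\cos x\,d\omega)^2}{\int\sin^2x\,d\omega}=1-7e^{-4}-\frac{8e^{-8}}{1-e^{-4}},$$

$$\lambda'=\int x^2\sin^2x\,d\omega=1+7e^{-4}.$$

The gaps between these values are at least of order $\epsilon$, so the remainder does not affect the limiting singular vectors. They are $s_i,g_i,s_ig_i$, and their weights in Eq. (1) tend to

$$1,\qquad r=\frac{10\lambda}{10\lambda+1}\approx0.8968,\qquad r'=\frac{10\lambda'}{10\lambda'+1}\approx0.9186.$$

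The finitely many other eigenvalues are $O(\epsilon^4)$, so their weights tend to zero.

For $i\ne j$, the only nonzero limiting overlaps are $\mathbb E[g_is_j]=F_{ij}$, its transpose, and $\mathbb E[s_ig_is_jg_j]=-F_{ij}^2$. The nonzero eigenvalues of $|F|$ are $\pm2$, and those of the matrix $(F_{ij}^2)$ are $\pm1$. Therefore

$$D\to(1-4r^2)^2(1-r'^4)\approx1.416,\qquad\xi\to1-2r\approx-0.794.$$

For all sufficiently small $\kappa$, this mixture scores higher than the sources themselves.

## V. Conclusion

The unsigned determinant remains a contrast for a growing number $m$ of sources only if the regularization grows like $m^{1/4}$, and that order is sufficient. Below this scale, with $\kappa$ bounded away from zero, its global maximizers are inconsistent. This does not contradict the estimation theorems of Ref. [3], which concern the cost of evaluating $D$. It limits the use of $D$ for separation, and shows that $\xi$ cannot be assumed positive. The quantum measurements need no change, since summing their squares gives a contrast equivalent to that of KICA.

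We have not determined the sharp constant at the threshold, or the behavior of the threshold for general sources as $\kappa\to0$.

## Appendix A: Error analysis

In this appendix, a function of $(x,x')$ is $O(\delta)$ if it is bounded by $C\delta(1+|x|+|x'|)^C$. Its norm in $L^2(\omega\otimes\omega)$ is then $O(\delta)$ in the usual sense.

### 1. Covariances of a Hadamard block

Take $\eta\le1$. All constants here depend only on $\mathcal P$ and $\sigma$. The $u_i$ are independent and standardized, with bounded fifth moments. Let $\chi_j$ be the characteristic function of $w_j$, and put $a_i=\mathbb E[u_i\Phi(y_i)]$ and $b_j=\mathbb E\Phi'(w_j)=\mathrm ix\chi_j(x)$.

Comparing factors with Gaussian ones gives $\chi_j=e^{-x^2/2}+O(n^{-1/2})$. Hence

$$\|\Sigma_{w_j}-\Sigma_G\|_F+\|b_j-h_1\|=O(n^{-1/2}).\tag{A1}$$

The $y_i$ are independent, so their cross-covariances vanish. The covariance of $\Phi(y_i)$ and $\Phi(w_j)$ is

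$$\operatorname{Cov}\big(e^{\mathrm ixy_i},e^{\mathrm ix'H_{ji}u_i}\big)\prod_{k\ne i}\mathbb Ee^{\mathrm ix'H_{jk}u_k},$$

where $\operatorname{Cov}$ is bilinear. The product is $\chi_j(x')+O(1/n)$. The first factor is

$$\mathrm ix'H_{ji}a_i(x)-\frac{x'^2}{2n}\operatorname{Cov}(e^{\mathrm ixy_i},u_i^2)+O(n^{-3/2}).$$

The covariance in this expression vanishes at $\theta=0$ and has $\theta$-derivative $O(1)$, so it is $O(\eta)$. Summing squares over the $n^2$ pairs gives

$$\Big(\sum_{i,j}\big\|\operatorname{Cov}(\Phi(y_i),\Phi(w_j))-H_{ji}\,a_i\otimes b_j\big\|_F^2\Big)^{1/2}\le C(\eta+n^{-1/2}).\tag{A2}$$

For the covariances within $w$, put

$$\beta_i=\mathbb Eu_i^3,\quad\gamma_i=\mathbb Eu_i^4-3,\quad\beta=\beta_1,\quad\gamma=\frac1n\sum_i\gamma_i,$$

and let $\alpha=H(\beta_i)_i$ and $\Gamma=H\operatorname{diag}(\gamma_i)H^T$. Since $H$ is orthogonal and fixes $\mathbf 1$,

$$\|\alpha-\beta\mathbf 1\|\le\eta\sqrt n,\qquad\|\alpha\|+\|\Gamma\|_F\le C\sqrt n,\qquad|\Gamma_{jk}|\le C.\tag{A3}$$

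Fix $j\ne k$. Where $1+|x|+|x'|>n^{1/20}$, every polynomially bounded function is $O(n^{-3/2})$. On the remaining region, for large $n$, we may expand the logarithms of the characteristic functions to fourth order. The quadratic cross term vanishes because the rows of $H$ are orthogonal. With $X=\mathrm ix$ and $X'=\mathrm ix'$, the identity $H_{ji}^2=1/n$ gives

$$L:=\ln\frac{\chi_{jk}}{\chi_j\chi_k}=\frac{P_{jk}}n+O(n^{-3/2}),$$

$$P_{jk}=\frac{\alpha_k}2X^2X'+\frac{\alpha_j}2XX'^2+\frac\gamma4X^2X'^2+\frac{\Gamma_{jk}}6(X^3X'+XX'^3).$$

On this region $L=O(n^{-1/2})$ and $|L|\le1$. Consequently, on the whole plane,

$$\chi_{jk}-\chi_j\chi_k=\frac{P_{jk}}ne^{-(x^2+x'^2)/2}+O\big(n^{-3/2}(1+|\alpha_j|+|\alpha_k|)\big).$$

Now use Eq. (A3) to replace $\alpha$ by $\beta\mathbf 1$ and to drop $\Gamma$, and use Eq. (A1) to replace $h_1$ by $b_j$ or $b_k$. With

$$S_{jk}=\frac\beta2(b_j\otimes h_2+h_2\otimes b_k)+\frac\gamma4h_2\otimes h_2,$$

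we obtain

$$\Big(\sum_{j\ne k}\big\|\operatorname{Cov}(\Phi(w_j),\Phi(w_k))-S_{jk}/n\big\|_F^2\Big)^{1/2}\le C(\eta+n^{-1/2}).\tag{A4}$$

### 2. Covariances near independence

Take $W$ as in Theorem 2. The constants may now depend on $\tau$. The exponential series, with $|(F^k)_{ij}|\le m^{k-1}$ and $\|F^k\|_F\le m\|F\|^{k-1}$, gives

$$W_{ij}-\delta_{ij}=O(1/m),\qquad\|W-I-\tau F/m\|_F=o(1).$$

Let $\chi$ be the characteristic function of $s$, so that $a=-\mathrm i\chi'$ and $b=\mathrm ix\chi$. For $i\ne j$,

$$\Sigma_{ij}=\prod_k\chi(W_{ik}x+W_{jk}x')-\prod_k\chi(W_{ik}x)\chi(W_{jk}x').$$

Telescope this difference one factor at a time. All factors have modulus at most $1$, and those with $k\ne i,j$ are $1+O(m^{-2})$. The contributions are:

- for $k=i$, the term $W_{ji}\,a\otimes b+O(m^{-2})$;
- for $k=j$, the term $W_{ij}\,b\otimes a+O(m^{-2})$;
- for every other $k$, the term $W_{ik}W_{jk}\,b\otimes b+O(m^{-3})$.

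Orthogonality gives $\sum_{k\ne i,j}W_{ik}W_{jk}=-(W_{ij}+W_{ji})+O(m^{-2})$. Since $F$ is antisymmetric, it follows that

$$\sum_{i\ne j}\Big\|\Sigma_{ij}-\frac\tau mF_{ij}(b\otimes a-a\otimes b)\Big\|_F^2\to0.\tag{A5}$$

Also $\chi_i=\chi+O(1/m)$, so $\Sigma_{ii}\to\Sigma_s$ in norm, uniformly in $i$.

## Appendix B: Proofs of conclusions

### 1. Proof of Lemma 1

Let $\psi$ be a function with $|\psi''|\le K$. Taylor's formula shows that the standard deviation of $\psi(s)$ is at most $|\psi'(0)|+K\sqrt{M_4}/2$, and that $|\psi'(0)|\le\|\psi'(s)\|_{L^2}+K$. As $M_4\ge1$,

$$\operatorname{Var}\psi(s)\le2\,\mathbb E\psi'(s)^2+\tfrac92M_4K^2.$$

Take $g_j\in\mathcal H$ with $\sum_j\|g_j\|^2=1$, and set $\Psi(s)=\sum_j\langle g_j,\Phi(z_j)\rangle$. Orthogonality of $W$ gives $\|\nabla\Psi\|^2\le\sigma^{-2}$. Moreover,

$$|\partial_k^2\Psi|\le K_k:=\sqrt3\sigma^{-2}\sum_jW_{jk}^2\|g_j\|.$$

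The matrix $(W_{jk}^2)$ is doubly stochastic, so $\sum_kK_k^2\le3\sigma^{-4}$. The Efron–Stein inequality [10] bounds $\operatorname{Var}\Psi$ by the sum over $k$ of the expected variances in $s_k$ with the other sources fixed. Hence $\operatorname{Var}\Psi\le\Lambda$, which is the first claim.

By Cauchy–Schwarz and duality, every scalar random variable $X$ satisfies

$$\sum_j\|\operatorname{Cov}(X,\Phi(z_j))\|_F^2\le\Lambda\,\mathbb E\|X\|^2.\tag{B1}$$

Summing over coordinates extends this to $\mathcal H$-valued $X$. The choice $X=\Phi(z_i)$ gives the bound $\Lambda$.

For the other bound, let $k$ maximize $W_{ik}^2$. Put $\delta=1-W_{ik}^2$ and $\tilde s=\operatorname{sign}(W_{ik})s_k$. The variable $X=\Phi(z_i)-\Phi(\tilde s)$ has $\mathbb E\|X\|^2\le2\delta/\sigma^2$, and we apply Eq. (B1) to it. Since $z_j-W_{jk}s_k$ is independent of $\tilde s$, we also have

$$\|\operatorname{Cov}(\Phi(\tilde s),\Phi(z_j))\|_F\le|W_{jk}|/\sigma.$$

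The squares of these bounds sum to $\delta/\sigma^2$ over $j\ne i$. Combining the two parts gives $(2+4\Lambda)\delta/\sigma^2$. ∎

### 2. Proof of Lemma 2

Suppose that $\langle a,\Sigma_ya\rangle=0$. Then $\langle a,\Phi(y)\rangle$ is almost surely constant, so $\|a\|^2=\mathbb E[u\langle a,\Phi(y)\rangle]=0$.

Since $\partial_\theta y=u$, we have $\partial_\theta\mathbb Ee^{\mathrm ixy}=\mathrm ix\,a(x)$. If $a$ vanished for all $\theta\in[0,\eta]$, the function $\chi_s(x\cos\theta)\chi_{s'}(x\sin\theta)$ would be constant in $\theta$. Its second derivative at $\theta=0$ is $-x\chi_s'(x)-x^2\chi_s(x)$. This would force $s$ to be Gaussian.

Thus $\max_{\theta\in[0,\eta]}\langle a,\Sigma_ya\rangle$ is positive for every pair of laws. For fixed $\theta$, the expression is weakly continuous in the two laws, by uniform integrability. The maximum is therefore lower semicontinuous on the compact set $\mathcal P^2$, and it has a positive minimum. ∎

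### 3. Proof of Lemma 4

Let $e_{ik}$ denote the eigenvectors belonging to $y_i$, and let $e'_{jl}$ and $\mu'_{jl}$ belong to $w_j$. Define

$$p_{ik}=\frac{\langle e_{ik},f(\Sigma_{y_i})a_i\rangle}{\sqrt n},\qquad q_{jl}=\frac{\langle e'_{jl},f(\Sigma_{w_j})b_j\rangle}{\sqrt n},\qquad r_{jl}=\frac{\langle e'_{jl},f(\Sigma_{w_j})h_2\rangle}{\sqrt n}.$$

Extend $p$ by zero to the $w$-indices, and $q,r$ by zero to the $y$-indices. All three norms are at most $C/\kappa$. Below, $o(1)$ refers to $n\to\infty$, uniformly in the laws, the eigenbases and $\kappa\ge\kappa_0$.

By Eqs. (A2) and (A4), the $(y,w)$ entries of $T$ are approximately $nH_{ji}p_{ik}q_{jl}$, and its $(w,w)$ part is approximately

$$\frac\beta2(qr^T+rq^T)+\frac\gamma4rr^T.\tag{B2}$$

The total Hilbert–Schmidt error is at most $C_1\eta/\kappa_0^2+o(1)$, with $C_1$ independent of $\eta$. This includes the diagonal blocks of (B2), whose total norm is $O(n^{-1/2})$.

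We claim that $q$ and $r$ have almost disjoint supports. Since $f(\mu)^2\le\mu/\kappa_0^2$,

$$\sum_{j,l}|q_{jl}r_{jl}|\le\kappa_0^{-2}\max_j\sum_l\mu'_{jl}\,|\langle e'_{jl},b_j\rangle\langle e'_{jl},h_2\rangle|.$$

The terms with $l>L$ sum to at most $\|b_j\|\|h_2\|/L$. For each fixed $l$, Eq. (A1) and the simplicity in Lemma 3 show that $e'_{jl}$ converges up to sign, uniformly in $j$, to the $l$-th eigenvector of $\Sigma_G$. That vector is orthogonal to $h_1$ or to $h_2$, so the $l$-th term tends to zero. Hence $\sum|q_{jl}r_{jl}|=o(1)$.

In each coordinate, replace whichever of $q_{jl},r_{jl}$ has the smaller modulus by zero. This moves the two vectors by $o(1)$ and makes their supports disjoint. The three rank-one matrices in (B2) then have disjoint supports, so the absolute value distributes over them. Returning to the original vectors, we get

$$|T|=\sqrt n\big(|p||q|^T+|q||p|^T\big)+Y,$$

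$$Y=\frac{|\beta|}2\big(|q||r|^T+|r||q|^T\big)+\frac{|\gamma|}4|r||r|^T+Z,$$

with $\|Z\|_F\le C_1\eta/\kappa_0^2+o(1)$. Choose $\eta$, and then $n_0$, so that $\|Z\|_F\le1/2$. On the orthogonal complement of $|p|$ and $|q|$, the first term of $Y$ compresses to zero and the second is positive semidefinite. This proves the claims about $Y$.

Finally, Eq. (2) and Lemma 2 give $\|p\|^2\ge c_\eta/(1+\kappa)^2$. Also $\langle b_j,\Sigma_{w_j}b_j\rangle\to\langle h_1,\Sigma_Gh_1\rangle$. This limit is positive by the first paragraph of the proof of Lemma 2, because $h_1=\mathbb E[G\Phi(G)]\ne0$. After enlarging $n_0$, we obtain $t=\sqrt n\|p\|\|q\|\ge c\sqrt n/\kappa^2$. Take $\hat p=|p|/\|p\|$ and $\hat q=|q|/\|q\|$. ∎

### 4. Proof of Lemma 5

Let $Y_0$ be the compression of $Y$ to $\{\hat p,\hat q\}^\perp$, and put

$$g(v)={\det}_2\big(I+Y+v(\hat p\hat q^T+\hat q\hat p^T)\big).$$

In finite dimensions, expand the determinant in a basis beginning with $\hat p,\hat q$. This shows that $g$ is a quadratic polynomial with leading coefficient

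$$-{\det}_2(I+Y_0)\exp\big(-\langle\hat p,Y\hat p\rangle-\langle\hat q,Y\hat q\rangle\big).$$

Continuity extends this to Hilbert–Schmidt $Y$. For $\nu\ge-1/2$ we have $\ln(1+\nu)-\nu\ge-\nu^2$. The leading coefficient is therefore at most $-\exp(-\|Y\|_F^2-2\|Y\|_F)$.

Equation (4) bounds $g(0)$ and $g(\pm1)$, and hence the other two coefficients. This proves the bound on $D=g(t)$. The test vector $(\hat p-\hat q)/\sqrt2$ gives the bound on $\xi$. ∎

### 5. Proof of Theorem 1

(a) Equation (5) gives $\||T|\|<1$, so $\xi>0$. Every factor in Eq. (3) then lies in $(0,1]$, and equals $1$ only at $\nu_a=0$. Thus $D\le1$, with equality exactly when $T=0$. The operator $\Sigma_{ij}$ annihilates $\ker\Sigma_{jj}$, and its range is orthogonal to $\ker\Sigma_{ii}$. So $T=0$ means that $\Sigma_{ij}=0$ for all $i\ne j$, which is pairwise independence. Comon's theorem completes this part.

(b) Both upper bounds follow from Eqs. (4) and (5), since $\Delta\le m$.

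For the lower bounds, form $\lfloor m/2\rfloor$ pairs of sources and rotate each as in Lemma 2, with $\eta$ from Lemma 4. The moments $\mathbb Eu_i^3$ are bounded. Sort the pairs by this moment into $L$ bins of width $\eta$, where $L$ is independent of $m$ and $\kappa$.

By Lemmas 4 and 5, there is $C_2$ with $C_2\kappa_0^4\ge\max(n_0,1)$ such that every Hadamard block with $n\ge C_2\kappa^4$ has $D\le-e$. Let $n$ be the least power of four above $C_2\kappa^4$. The bins supply at least $\lfloor m/2\rfloor/n-L$ disjoint blocks. If $m\ge C\kappa^4$ with $C$ large, we can choose an even number of them that is at least $m/(4n)$. Leave all other sources unmixed.

Different blocks are independent, so $T$ is a direct sum and the determinants multiply. Hence

$$D\ge e^{m/(4n)}\ge e^{cm/\kappa^4}.\tag{B3}$$

This matrix $W$ does not depend on the choice of eigenbases.

For $\xi$, take instead a single block from the fullest bin, with $n\ge\lfloor m/2\rfloor/(4L)$. Lemma 5 gives $\xi\le-c\sqrt m/\kappa^2$ once $C$ is large enough.

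Lastly, if $D(W)\ge(\sup D)^{1/2}$, then Eqs. (4) and (B3) give $Q(W)\ge cm/\kappa^4$. Equation (5) gives $\Delta(W)\ge c'm$, and we decrease $c$ accordingly. ∎

### 6. Proof of Corollary 1

Almost surely, the empirical law of $s$ converges weakly, $\bar s\to0$ and $\hat M\to I$. On this event, let $W_N\to W$ be any convergent sequence. Bounded convergence of characteristic functions gives $\hat\Sigma_{ij}\to\Sigma_{ij}$ in $\|\cdot\|_F$.

Along a subsequence, the empirical eigenvectors with positive limiting eigenvalues converge to an eigenbasis of each $\Sigma_{ii}$. The rows $(i,k)$ of $\hat T$ with $k>L$ have total squared norm $O(\hat\mu_{i,L+1})$. This is $O(1/L)$, and it tends to zero with $N$ if $\Sigma_{ii}$ has rank at most $L$. After padding with zeros, $\hat T\to T$ in $\|\cdot\|_F$, with or without the vanishing threshold. So $\hat D_N(W_N)\to D(W)$ along this subsequence, for some eigenbases.

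Applying this to the matrix in Eq. (B3) gives $\liminf\sup\hat D_N\ge e^{cm/\kappa^4}$. Every limit point of the sequence in the corollary therefore has $D\ge e^{cm/(2\kappa^4)}$ for some eigenbases. The last paragraph of the preceding proof applies, and $\Delta$ is continuous. ∎

### 7. Proof of Theorem 2

If $\Sigma_sh=0$, the function $z\mapsto\langle h,\Phi(z)\rangle$ is constant on a set of positive Lebesgue measure. It is analytic and vanishes at infinity, so it is zero, and hence $h=0$. Thus $f(\Sigma_s)$ is injective. Both $a$ and $b$ are $\mathrm ix+o(x)$ near zero. If they were parallel they would be equal, giving $\chi'=-x\chi$ and a Gaussian source. Hence $\mathcal A>0$.

Equations (A5) and (2) give $\|T\|\le C\|F\|/m+o(1)\to0$.

To treat $|T|$, attach to each index $\alpha=(i,k)$ the planar vector

$$v_\alpha=m^{-1/2}\big(\langle e_{ik},f(\Sigma_{ii})a\rangle,\ \langle e_{ik},f(\Sigma_{ii})b\rangle\big),$$

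and put $V_{\alpha\alpha'}=|\det(v_\alpha,v_{\alpha'})|$. The diagonal blocks of $V$ have total norm $O(m^{-1/2})$. Equation (A5) therefore gives $\||T|-\tau V\|_F\to0$.

Let $\mathcal A_m^2=\det\sum_\alpha v_\alpha v_\alpha^T$. Since $f(\Sigma_{ii})\to f(\Sigma_s)$ uniformly, $\mathcal A_m\to\mathcal A$. A linear map of determinant one leaves $V$ unchanged, so we may assume $\sum v_\alpha v_\alpha^T=\mathcal A_mI$. In polar coordinates $(\rho_\alpha,\vartheta_\alpha)$ this reads

$$\sum_\alpha\rho_\alpha^2=2\mathcal A_m,\qquad\sum_\alpha\rho_\alpha^2e^{2\mathrm i\vartheta_\alpha}=0.$$

Define vectors $C_k=(\rho_\alpha\cos2k\vartheta_\alpha)_\alpha$ and $S_k=(\rho_\alpha\sin2k\vartheta_\alpha)_\alpha$. The Fourier series of $|\sin|$ gives

$$V=\frac2\pi\rho\rho^T-\frac4\pi\sum_{k\ge1}\frac{C_kC_k^T+S_kS_k^T}{4k^2-1}.$$

Both $C_1$ and $S_1$ are orthogonal to $\rho$, and one of them has squared norm at least $\mathcal A_m$. Using it as a test vector gives $\min\operatorname{spec}V\le-4\mathcal A_m/(3\pi)$.

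In the other direction, $\|V\|_F^2=2\mathcal A_m^2$ by the Cauchy–Binet formula. Since $V$ has nonnegative entries, its largest eigenvalue is at least the modulus of its smallest. Hence $\min\operatorname{spec}V\ge-\mathcal A_m$. ∎

### 8. Proof of Theorem 3

For any random vector, write $T=X-X_0$. Here $X$ is given by the last expression in Eq. (1) for all $i,j$, and $X_0=\operatorname{diag}(\mu_{ik}^2/(\mu_{ik}+\kappa)^2)$. Both are positive semidefinite, with equal traces at most $m/\kappa^2$. The eigenvalues of $T$ therefore satisfy

$$\nu_a\ge-(1+\kappa)^{-2},\qquad\sum_a|\nu_a|\le2m/\kappa^2.$$

By Eq. (3),

$$J=\sum_a\big(\nu_a-\ln(1+\nu_a)\big)=\sum_a\nu_a^2\int_0^1\frac{v\,dv}{1+v\nu_a}.$$

With $\nu_+=\max\operatorname{spec}T$, this gives

$$\frac Q{2(1+\nu_+)}\le J\le\min\Big\{\frac Q{2(1-(1+\kappa)^{-2})},\ C\sum_a|\nu_a|\Big\}.\tag{B4}$$

For $z=Ws$, Lemma 1 gives $\nu_+\le\|X\|\le\Lambda/\kappa^2$, which proves (a).

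In general $\nu_+\le\sqrt Q$, so $J$ lies between $Q/(2+2\sqrt Q)$ and $C\min(Q,m)$. The ratio of these bounds is $O(\sqrt m)$, and $R_\kappa$ determines $Q$. This proves the first half of (b).

For the example we may take $m$ to be a power of four, since adding independent coordinates does not change $J$. Let $F^+=\mathbf 1\mathbf 1^T-I$, and let $F^-$ be $\sqrt mH$ with its diagonal set to zero. Then $\|F^-\|\le2\sqrt m$, so both matrices $I+F^\pm/(2\sqrt m)$ are covariance matrices.

Let $\zeta_i$ be the signs of a centered Gaussian vector with one of these covariances. Let $\varepsilon_i$ be further independent fair signs, and put $z_i=\varepsilon_i(1+\zeta_i)/\sqrt2$. In both cases $z$ is white, with the same three-point marginals. The centered functions of $z_i$ are spanned by the odd function $z_i$ and the even function $\zeta_i=z_i^2-1$. By symmetry, these form an eigenbasis.

The only nonzero overlaps for $i\ne j$ are

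$$\mathbb E[\zeta_i\zeta_j]=\frac2\pi\arcsin\frac{F^\pm_{ij}}{2\sqrt m}.$$

Thus $T^\pm=\delta F^\pm\oplus0$ with the same $\delta=\Theta(m^{-1/2})$, and $|T^+|=|T^-|$. The eigenvalue moduli of $T^+$ sum to $2\delta(m-1)$, so Eq. (B4) gives $J^+=O(\sqrt m)$. On the other hand, $\|T^-\|=O(1)$ and $Q=\Theta(m)$, so $J^-=\Omega(m)$. ∎

## Appendix C: The centered Gaussian operator

We prove Lemma 3. Diagonalizing the Gaussian kernel by Mehler's formula is classical, and closely related operators are analyzed in Ref. [11]. For the orthonormal Hermite functions $\psi_k$ and $|v|<1$, the formula reads

$$\sum_kv^k\psi_k(X)\psi_k(X')=\frac1{\sqrt{\pi(1-v^2)}}\exp\Big[-\frac{1-v}{1+v}\frac{(X+X')^2}4-\frac{1+v}{1-v}\frac{(X-X')^2}4\Big].$$

Let $\mathcal K$ be the kernel operator on $L^2(N(0,1))$, and let $\Pi$ be the projection orthogonal to the constants. The positive spectrum of $\Sigma_G$ equals that of $\Pi\mathcal K\Pi$, with multiplicities.

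Put $\ell=\sqrt{1+4/\sigma^2}$ and $B=(\ell-1)/(\ell+1)$. Multiply functions by the square root of the Gaussian density and substitute $X=z\sqrt{\ell/2}$. Then $\mathcal K$ becomes a multiple of the Mehler kernel with $v=B$. We rescale it so that $\mathcal K\psi_k=B^k\psi_k$.

The constant function becomes a multiple of $e^{-X^2/2\ell}$. Call its Hermite coefficients $c_k$. Integrating Mehler's formula against this function in both variables gives $\sum_kc_k^2v^k\propto(1-B^2v^2)^{-1/2}$. So the odd coefficients vanish, and

$$c_{2k}^2\propto d_kB^{2k},\qquad d_k=4^{-k}\binom{2k}k>0.$$

On odd functions, $\Pi\mathcal K\Pi$ has the simple eigenvalues $B^{2l+1}$. An even eigenfunction $g$ with eigenvalue $\lambda>0$ satisfies $g\perp1$ and $(\mathcal K-\lambda)g=\zeta\cdot1$ for a scalar $\zeta$. If $\zeta=0$, then $g$ is a multiple of some $\psi_{2k}$, which contradicts $c_{2k}\ne0$. The linear map $g\mapsto\zeta$ is thus injective, and each even eigenspace has dimension one.

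It remains to exclude an even eigenfunction with $\lambda=B^{2l+1}$. Solving for $g$ and imposing $g\perp1$ would give

$$\sum_{k\ge0}\frac{d_k}{1-B^{2l+1-2k}}=0.\tag{C1}$$

For every real $x\ne0$ we have $1/(1-e^{-x})>1/x$. The left side of Eq. (C1) therefore strictly exceeds

$$-\frac1{2\ln(1/B)}\sum_{k\ge0}\frac{d_k}{k-l-1/2}.$$

This last series is zero. Indeed, for $z>0$,

$$\sum_{k\ge0}\frac{d_k}{k+z}=\int_0^1v^{z-1}(1-v)^{-1/2}dv=\frac{\sqrt\pi\,\Gamma(z)}{\Gamma(z+1/2)},$$

where $\Gamma$ is the gamma function. Since $d_k=O(k^{-1/2})$, both ends are meromorphic in $z$, and the right side vanishes at $z=-l-1/2$. So Eq. (C1) is impossible, and all positive eigenvalues are simple.

Finally, $\Sigma_G$ commutes with the reflection $h(x)\mapsto h(-x)$, so each of these eigenvectors is even or odd. As $h_1$ is odd and $h_2$ is even, the lemma follows. ∎
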